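# Sharp Bounds on Mode Switchings in Sample Average Approximations of Dynamic Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of mode switchings in the sample average approximation (SAA) of a dynamic stochastic linear complementarity problem grows with the sample size $N$. The problem is time invariant and has an $n$-dimensional state, a polyhedral first-stage set and a P-matrix second stage. Every SAA trajectory has $O((1+LT)N^n)$ switchings on $[0,T]$, where $L$ is a Lipschitz constant of the sampled vector field. This follows from a general theorem: a trajectory of a Lipschitz field makes an explicitly bounded number of visits to any polyhedron on which the field is affine, whatever the shape of the polyhedron. The exponent $n$ is optimal, even for independent sampling from a fixed distribution. For all $n\ge2$ and $\varepsilon>0$ we construct a problem with polynomial data and uniform noise whose solution is constant, while its SAA almost surely has at least $N^{n-\varepsilon}$ switchings for large $N$. In contrast, suppose the data are bounded with a uniform P-property, and either the initial state or the second-stage constant terms satisfy a bounded density condition. Then the expected number of second-stage switchings is $O(N)$, and the number per scenario converges in mean to that of the true problem.

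**Key words.** Dynamic stochastic variational inequalities, sample average approximation, piecewise affine systems, mode switching, non-Zeno behavior.

**AMS subject classifications.** 90C33, 90C15, 34A38, 34C10

## 1. Introduction

We study the dynamic stochastic linear complementarity problem (DSLCP)

$$\dot x=f(x):=\gamma\big\{\Pi_X\big(x-G(x)\big)-x\big\},\qquad x(0)=x_0,\tag{1.1}$$

$$G(x):=Ax+b+\mathbb E[B(\xi)y(x,\xi)],\tag{1.2}$$

$$0\le y(x,\xi)\ \perp\ w(x,\xi):=M(\xi)y(x,\xi)+Q(\xi)x+q(\xi)\ge0\tag{1.3}$$

on an interval $[0,T]$. The state $x$ lies in $\mathbb R^n$, the second-stage variable $y$ lies in $\mathbb R^m$, and $\xi$ is a random vector with values in a set $\Xi$. The constant $\gamma$ is nonzero and $\Pi_X$ is the Euclidean projection onto $X$. This is the linear, time-invariant case of the dynamic stochastic variational inequality introduced by Chen and Shen [4, (2.1)]. Norms without a subscript are Euclidean. Two assumptions are used, the first of them throughout.

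- **A.0** The set $X$ is a nonempty polyhedron, the maps $B,M,Q,q$ are Borel measurable, and $M(\xi)$ is a P-matrix for every $\xi\in\Xi$.
- **A.1** The maps $B,M,Q,q$ are bounded, and there is $\eta>0$ such that $\max_j z_j(M(\xi)z)_j\ge\eta\|z\|_\infty^2$ for all $z\in\mathbb R^m$ and $\xi\in\Xi$.

Given scenarios $\xi^1,\dots,\xi^N\in\Xi$, the sample average approximation (SAA) is

$$\dot x=f^N(x):=\gamma\big\{\Pi_X\big(x-G^N(x)\big)-x\big\},\qquad G^N(x):=Ax+b+\frac1N\sum_{i=1}^NB(\xi^i)y(x,\xi^i).\tag{1.4}$$

Under **A.0**, problem (1.3) has a unique solution, and $f^N$ is continuous and piecewise affine, hence Lipschitz [6, 9]. We write $x^N$ for the solution of (1.4) starting at $x_0$. Under **A.1**, the solution of a linear complementarity problem (LCP) with matrix $M(\xi)$ is $1/\eta$-Lipschitz in the constant vector for $\|\cdot\|_\infty$ [6, Lemma 7.3.10]. Then $f$ is well defined, and $f$ and all $f^N$ share a Lipschitz constant.

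The *mode* of scenario $\xi$ at $x$ is the sign vector

$$\sigma(x,\xi):=\operatorname{sign}\big(y(x,\xi)-w(x,\xi)\big)\in\{-1,0,1\}^m.$$

It records the three fundamental index sets of (1.3). For a curve $z:[0,T]\to\mathbb R^n$, let $s(z,\xi)$ be the number of times in $(0,T)$ at which $\sigma(z(\cdot),\xi)$ is not locally constant. The number of *second-stage switchings* of the SAA is

$$S_N:=\sum_{i=1}^Ns(x^N,\xi^i).$$

The *first-stage mode* is the smallest face of $X$ containing $\Pi_X(x-G^N(x))$, and $S_N^0$ counts its switchings along $x^N$ in the same way. While all modes are constant, $x^N$ solves one affine differential equation. Thus $S_N+S_N^0$ is the number of events that an event-driven solver has to process.

Chen and Shen show that a DSLCP with finitely many scenarios is robustly non-Zeno [4, Section 2.1], so these counts are finite for each $N$. They also give conditions under which $x^N$ converges uniformly to the true solution [4, Section 3]. Together, these results raise two questions. How fast can the number of switchings grow with $N$? When does it reflect the switching of the true system? Later approximation results for related models [2, 3] concern the error in the solution and do not address these questions.

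The existing non-Zeno theory does not answer them either. Finiteness of the number of switchings is known for complementarity and conewise linear systems [1, 13, 15]. Sussmann [16] and Shen [14] proved that bounds uniform in the initial state exist for piecewise analytic fields on compact sets and for piecewise affine fields, respectively. Those results concern one fixed field, whereas $f^N$ acquires more and thinner pieces as $N$ grows. The recent non-oscillation theorem [7] is a finiteness result for definable gradient fields. Explicit bounds are known for polynomial fields [12]. To our knowledge, no bound polynomial in the number of switching hyperplanes was known for piecewise affine fields in general dimension.

We prove three results.

(i) A trajectory of an $L$-Lipschitz field visits a polyhedron with $k$ constraints, on which the field is affine, at most $(1+2\sqrt nLT)[3(k+n^2)]^n$ times (Theorem 2.1). This gives an explicit form of Shen's theorem (Corollary 2.1). It also gives $S_N+S^0_N\le C(1+LT)N^n$ for every sample, with $C$ depending only on $n$, $m$ and $X$ (Theorem 3.1).

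(ii) For $n\ge2$ and $\varepsilon>0$ there is a DSLCP satisfying **A.0** and **A.1** whose true equation is $\dot x=0$, but for which independent sampling almost surely gives $S_N\ge N^{n-\varepsilon}$ for all large $N$. Suitable samples give $S_N\ge N^n/3$ (Theorem 4.1).

(iii) Under **A.1** and a bounded density condition on either $x_0$ or $q(\xi)$, the ratio $S_N/N$ converges in mean to the expected switching count of the true problem (Theorem 5.1). No smoothness of the distribution and no transversality is assumed. When $X=\mathbb R^n$, it follows that the trapezoidal scheme has mean error of second order, uniformly in $N$.

Section 2 proves the general visit bound, and Section 3 applies it to the SAA. Section 4 contains the lower bounds. Section 5 treats linear growth and time stepping.

## 2. Visits of a Trajectory to a Polyhedron

In this section $f:\mathbb R^n\to\mathbb R^n$ is any map with Lipschitz constant $L$, and $x$ is any solution of $\dot x=f(x)$ on $[0,T]$. Intervals may be single points. Put

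$$R(k):=\big(1+2\sqrt n\,LT\big)\big[3(k+n^2)\big]^n.$$

We begin with an estimate of the Rolle type familiar from disconjugacy theory.

**Lemma 2.1.** *Let $u:[t_1,t_2]\to\mathbb R^r$ be $C^1$ and $d:[t_1,t_2]\to\mathbb R^r$ be continuous, with $\|\dot u-d\|_\infty\le K\|u\|_\infty$ pointwise and $2K(t_2-t_1)<1$. Suppose that every component of $u$ has a zero. Suppose also that, for some index $i$ and some $\epsilon\in\{-1,1\}$, we have $\epsilon d_i(t)=\|d(t)\|_\infty$ for all $t$ and $u_i(t_1)=u_i(t_2)=0$. Then $u\equiv0$.*

*Proof.* Let $u^*:=\max_t\|u(t)\|_\infty$. Since $\int\dot u_i=0$,

$$\int_{t_1}^{t_2}\|d\|_\infty\,dt=\epsilon\int_{t_1}^{t_2}(d_i-\dot u_i)\,dt\le K(t_2-t_1)u^*.$$

Integrating each component of $\dot u$ from a zero of the corresponding component of $u$ gives

$$u^*\le\int_{t_1}^{t_2}\|d\|_\infty\,dt+K(t_2-t_1)u^*\le2K(t_2-t_1)u^*.$$

Hence $u^*=0$. ∎

**Theorem 2.1.** *Let $P\subseteq\mathbb R^n$ be a polyhedron of any dimension, defined by at most $k\ge1$ affine inequalities. Suppose that $f$ is affine on $P$. Then $\{t\in[0,T]:x(t)\in P\}$ is a union of at most $R(k)$ closed intervals.*

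*Proof.* We may assume that $P=\{g_1\ge0,\dots,g_k\ge0\}$ with nonconstant affine functions $g_a$. Let $F$ be an affine map on $\mathbb R^n$ that agrees with $f$ on $P$. Split $[0,T]$ into $\lfloor2\sqrt nLT\rfloor+1$ equal compact intervals. Each such interval $I$ satisfies $2\sqrt nL|I|<1$. It suffices to prove that $Z:=\{t\in I:x(t)\in P\}$ has at most $[3(k+n^2)]^n$ components.

An *$r$-frame* is an affine map $\ell(z)=Uz+\ell(0)$ into $\mathbb R^r$ such that $U$ has orthonormal rows. The orthogonal projection onto $V_\ell:=\{\ell=0\}$ is

$$\pi_\ell(z)=z-U^\top\ell(z),\qquad\text{and}\qquad\|z-\pi_\ell(z)\|=\|\ell(z)\|.$$

Call a compact interval $J\subseteq I$ *essential* for $\ell$ if

- (a) every component of $\ell(x(\cdot))$ has a zero in $J$;
- (b) $\ell(x(\cdot))$ is not identically zero on $J$;
- (c) $\pi_\ell(x(t))\in P$ for some $t\in J$.

Let $c_r$ be the supremum, over all $r$-frames, of the number of pairwise disjoint essential intervals.

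*Step 1: three essential intervals force a further zero.* Fix an $r$-frame $\ell$ and put $\hat x(t):=\pi_\ell(x(t))$ and $D:=UF$. Let $\mathcal A_\ell$ consist of those functions in the list

$$g_a\ \ (1\le a\le k),\qquad D_i\ \ (1\le i\le r),\qquad D_i\pm D_j\ \ (1\le i<j\le r)$$

that are nonconstant on $V_\ell$. It has at most $k+n^2$ members. Let $J_1,J_2,J_3$ be disjoint essential intervals in increasing order, and let $J$ be their convex hull. We claim that

$$\hat x(t)\in P\quad\text{and}\quad g(\hat x(t))=0\qquad\text{for some }t\in J\text{ and }g\in\mathcal A_\ell.\tag{2.1}$$

Suppose not. The set $\{t\in J:\hat x(t)\in P\}$ is closed, and it is nonempty by (c). It is also open in $J$, because at each of its points every constraint that is nonconstant on $V_\ell$ is strict. Hence $\hat x(t)\in P$ for all $t\in J$.

Since (2.1) fails, each of the functions $D_i$ and $D_i\pm D_j$ now has a constant sign in $\{-1,0,1\}$ along $\hat x$ on $J$. The same is true of $D_i^2-D_j^2$. Setting $d(t):=D(\hat x(t))$, we obtain $i$ and $\epsilon\in\{-1,1\}$ with $\epsilon d_i=\|d\|_\infty$ on $J$. For $u(t):=\ell(x(t))$, the identity $F(\hat x)=f(\hat x)$ gives

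$$\|\dot u-d\|_\infty=\big\|U\big(f(x)-f(\hat x)\big)\big\|_\infty\le L\|x-\hat x\|\le\sqrt nL\|u\|_\infty\quad\text{on }J.$$

Choose zeros $t_1\in J_1$ and $t_2\in J_3$ of $u_i$. Lemma 2.1 gives $u\equiv0$ on $[t_1,t_2]\supseteq J_2$, contrary to (b). This proves (2.1).

*Step 2: induction on the number of rows.* If $r=n$, then $V_\ell$ is a point and $\mathcal A_\ell$ is empty. Step 1 gives $c_n\le2$.

Let $r<n$ and $g\in\mathcal A_\ell$. The gradient of $g\circ\pi_\ell$ is nonzero and orthogonal to the rows of $U$. Appending the normalized function $g\circ\pi_\ell$ to $\ell$ therefore gives an $(r+1)$-frame $\ell^g$. If (2.1) holds for $t$ and $g$, then the new component vanishes at $x(t)$, and so $\pi_{\ell^g}(x(t))=\hat x(t)\in P$. Thus $J$ is essential for $\ell^g$.

Given $c$ disjoint essential intervals for $\ell$, group them into consecutive triples. This produces $\lfloor c/3\rfloor$ disjoint intervals, each essential for one of at most $k+n^2$ frames with $r+1$ rows. Hence $c_r\le3(k+n^2)c_{r+1}+2$, and therefore

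$$c_1+1\le3\big[3(k+n^2)\big]^{n-1}.\tag{2.2}$$

*Step 3: exits from $P$ give essential intervals.* If $Z$ has at least $c$ components, then $I\setminus Z$ has at least $c-1$ components $(t',t'')$ with $t',t''\in Z$. For each of these, some constraint $g_a$ is violated at times arbitrarily close to $t'$ on the right. Then $g_a(x(t'))=0$. Choose $t\in(t',t'')$ with $g_a(x(t))<0$. The interval $[t',t]$ is essential for the 1-frame $g_a/\|\nabla g_a\|$. These intervals are pairwise disjoint, so $c-1\le kc_1$. By (2.2), $c\le[3(k+n^2)]^n$. ∎

**Remark 2.1.** Outside $P$, nothing is required of $f$ beyond the Lipschitz condition. The bound involves no angle or width of $P$, which is essential for the thin cells of the SAA. The comparison of $f(x)$ with the value of $f$ at a projection of $x$ appears in Comte and Yomdin [5], who bound the rotation of a Lipschitz trajectory about a point or an invariant subspace. Their Example 3.3 shows that a smooth field can rotate infinitely often about a noninvariant line. Affinity on $P$ is what allows the induction above to pass through noninvariant subspaces.

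### 2.1. Mode Switching of Piecewise Affine Systems

The next lemma is a standard fact about arrangements (see [11, Chapter 6]). We include the count.

**Lemma 2.2.** *Let at most $H$ hyperplanes be given in an affine space of dimension $d$. Every compact subset of the space can be covered by at most $[2(H+d+1)]^d$ simplices of dimension $d$, none of which has points strictly on both sides of one of the hyperplanes.*

*Proof.* The case $d=0$ is trivial. Otherwise enclose the set in a simplex and add its $d+1$ facet hyperplanes to the arrangement. Subdivide the cells inside this simplex barycentrically. There is one $d$-simplex for each chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$.

The affine hull of $F_{j-1}$ is the intersection of that of $F_j$ with one of the hyperplanes. So there are at most $(H+d+1)^d$ sequences of affine hulls. Given $F_{j-1}$ and the affine hull of $F_j$, there are at most two choices of $F_j$. ∎

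Suppose that $f$ is affine on each member of a finite polyhedral cover of $\mathbb R^n$. As in [4, 14], a time $t\in(0,T)$ is a *switching time* if no single member contains $x(\cdot)$ on a neighborhood of $t$.

**Corollary 2.1.** *(i) If the cover has $p$ members, each defined by at most $k$ inequalities, then there are at most $2pR(k)$ switching times.*

*(ii) If the cover consists of the closed cells of an arrangement of $H$ hyperplanes, then the number of switching times is at most*

$$\big(1+2\sqrt n\,LT\big)\big[24n^2(H+n)\big]^n.$$

*Proof.* (i) Every switching time is an endpoint of one of the intervals given by Theorem 2.1.

(ii) Fix one of the hyperplanes $V$. Apply Lemma 2.2 in $V$ to the traces of the other hyperplanes and to the compact set $V\cap x([0,T])$. The field is affine on each resulting simplex, and each simplex is defined in $\mathbb R^n$ by at most $n+2$ inequalities. Hence $\{t:x(t)\in V\}$ is a union of at most $[2(H+n)]^{n-1}R(n+2)$ intervals. Every switching time is an endpoint of such an interval for some $V$. Multiply by $2H$ and use $3(n^2+n+2)\le12n^2$. ∎

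Remark 4.1 shows that the order $H^n$ is optimal.

## 3. Mode Switching of the Sample Average Approximation

For $\alpha\subseteq\{1,\dots,m\}$, let $C_\alpha(\xi)$ be the matrix whose $j$th column is that of $-M(\xi)$ if $j\in\alpha$, and that of the identity otherwise. It is invertible by **A.0**. Call $\alpha$ *feasible* at $x$ if

$$C_\alpha(\xi)^{-1}\big(Q(\xi)x+q(\xi)\big)\ge0.$$

Some $\alpha$ is feasible at every $x$. For a feasible $\alpha$, the entries of this vector are $y_j(x,\xi)$ for $j\in\alpha$ and $w_j(x,\xi)$ for $j\notin\alpha$. The remaining entries of $y$ and $w$ vanish.

Collect the entries for all $\alpha$ and rescale them by positive factors. This gives $\mu:=m2^m$ affine *switching functions*

$$\varphi_\nu(x,\xi)=\omega_\nu^\top\big(Q(\xi)x+q(\xi)\big),\qquad\|\omega_\nu\|_\infty=1,\qquad\nu=1,\dots,\mu,\tag{3.1}$$

where $\omega_\nu$ depends only on $M(\xi)$. Their signs determine $\sigma(x,\xi)$. The zero sets of the nonconstant ones are the *switching hyperplanes* of $\xi$.

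**Theorem 3.1.** *Assume **A.0**. There is a constant $C$, depending only on $n$, $m$ and $X$, with the following property. For all scenarios $\xi^1,\dots,\xi^N$, every $x_0$, every $T>0$ and every Lipschitz constant $L$ of $f^N$,*

$$\max_{1\le i\le N}s(x^N,\xi^i)\le C(1+LT)N^{n-1},\qquad S_N+S_N^0\le C(1+LT)N^n.$$

*Under **A.1**, $L$ can be chosen independently of $N$ and of the scenarios.*

*Proof.* The projection $\Pi_X$ is piecewise affine [9, Proposition 4.1.4]. Intersect its pieces with the preimages of the faces of $X$. This gives a finite family $\mathcal C$ of polyhedra covering $\mathbb R^n$ such that $\Pi_X$ is affine on each member and the preimage of each face is a union of members. Let $\mathcal C$ have $p_X$ members, each defined by at most $k_X$ inequalities.

Let $V$ be either $\mathbb R^n$ or a hyperplane, and put $d:=\dim V$. Apply Lemma 2.2 in $V$ to the set $V\cap x^N([0,T])$, using the zero sets of all functions $\varphi_\nu(\cdot,\xi^i)$ that are nonconstant on $V$. Let $\Delta$ be one of the resulting simplices. A switching function that is nonnegative at the barycenter of $\Delta$ is nonnegative on all of $\Delta$. So each scenario has an index set that is feasible throughout $\Delta$, and $G^N$ is affine on $\Delta$.

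For $Y\in\mathcal C$, the set

$$P(\Delta,Y):=\{z\in\Delta:z-G^N(z)\in Y\}$$

is therefore a polyhedron defined by at most $n+2+k_X$ inequalities, and $f^N$ is affine on it. By Theorem 2.1, the sets $\{t:x^N(t)\in P(\Delta,Y)\}$ consist altogether of at most

$$p_X\big[2(\mu N+d+1)\big]^dR(n+2+k_X)\tag{3.2}$$

intervals.

First take $V$ to be a switching hyperplane of $\xi^i$. Then (3.2) with $d=n-1$ bounds the number of components of $\{t:x^N(t)\in V\}$. Every switching time of scenario $i$ is an endpoint of such a component for one of its at most $\mu$ hyperplanes. This proves the first estimate, and summing over $i$ bounds $S_N$.

Next take $V=\mathbb R^n$. The first-stage mode is determined by the list of sets $P(\Delta,Y)$ that contain $x^N(t)$. Hence $S_N^0$ is at most twice (3.2) with $d=n$. ∎

## 4. Switching Induced by Sampling

We now show that sampling error alone can produce the exponent in Theorem 3.1. In the construction, every passage of one coordinate through a short interval makes the next coordinate perform an excursion and return exactly to zero. That excursion passes through many short intervals in turn. Multiplying oscillations from one level to the next is familiar from deep networks [17]. Here the levels are coupled by integration and the intervals are placed by the sample.

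**Example 4.1.** Let $n\ge2$ and $0<\varepsilon<1$. Put $\lambda:=\varepsilon/(2n)$ and fix an integer $K\ge10/\lambda$. Let $\xi=(\theta,\zeta)$ be uniform on $[0,1]\times[-1,1]$, and write $\tau:=\theta^K$. The integers $p_k:=k^2+3k-3$ satisfy

$$p_0=-3,\qquad p_1=1,\qquad p_{k+1}=2p_k-p_{k-1}+2.\tag{4.1}$$

For $k=1,\dots,n$ define

$$a_k:=\tau^{p_k},\qquad d_k:=\tau a_k,\qquad e_k:=\tau^3a_k,$$

all of which are monomials in $\theta$. Define a gate, a trapezoid and a pulse by

$$\Gamma(x,\theta):=\min\big\{|x_1|-(2\theta)^K,\ (3\theta)^K-|x_1|\big\},$$

$$\Lambda_k(u):=\big(\min\{u,\ d_k-u,\ e_k,\ \Gamma(x,\theta)\}\big)_+,$$

$$\psi_k(x,\theta):=\Lambda_k(|x_k|-a_k)-\Lambda_k(|x_k|-a_k-d_k),$$

where the entry $\Gamma$ is omitted for $k=1$. Finally let

$$F(x,\xi):=\zeta\,\big(1,\ \psi_1,\ \dots,\ \psi_{n-2},\ \psi_{n-1}+\psi_n\big)^\top.\tag{4.2}$$

For $n=2$ this means $\zeta(1,\psi_1+\psi_2)^\top$.

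The equation $\dot x=\mathbb E[F(x,\xi)]$ is a DSLCP. To see this, use $|u|=2u_+-u$, $\min\{u,u'\}=u-(u-u')_+$ and $1=(1)_+$. These identities evaluate $1,\psi_1,\dots,\psi_n$ through $m\le9n$ successive operations $y_j=(u_j)_+$. Each $u_j$ is a linear function of $(x,y_1,\dots,y_{j-1})$ with constant coefficients, plus a polynomial in $\theta$. The operation $y_j=(u_j)_+$ is equivalent to $0\le y_j\perp y_j-u_j\ge0$.

We thus obtain (1.3) with a constant unit lower triangular $M$, a constant $Q$ and a polynomial $q$. Moreover $F=-B(\xi)y$, where $B(\xi)$ is $\zeta$ times a constant matrix. Take $X=\mathbb R^n$, $\gamma=1$, $A=0$, $b=0$, $x_0=0$ and $T=1$. Then **A.0** and **A.1** hold. Since $\zeta$ has mean zero and is independent of $\theta$, the true equation is $\dot x=0$.

For a sample $\xi^i=(\theta_i,\zeta_i)$, $i=1,\dots,N$, put $\bar\zeta:=N^{-1}\sum_i\zeta_i$. Call the sample *separated* if

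$$|\bar\zeta|\ge N^{-4},\qquad|\zeta_i|\ge N^{-4},\qquad|\theta_j-c\,\theta_i|\ge N^{-4}\tag{4.3}$$

for all $i,j$ and all $c\in\{1,2,3\}$, excluding the case $c=1$, $i=j$. In particular all $\theta_i$ are then positive. Call an index $j$ *small* if $\theta_j\le N^{-\lambda}$, and put

$$I_j:=\{i:2\theta_i<\theta_j<3\theta_i\}.$$

**Lemma 4.1.** *In Example 4.1, for all sufficiently large $N$ and every separated sample, $x^N$ fails to be twice differentiable at no fewer than*

$$\sum_{j\ \mathrm{small}}\big(2|I_j|\big)^{n-1}$$

*points of $(0,1)$.*

*Proof.* Assume there is a small index, since otherwise there is nothing to prove. For a small $j$ we have $\tau_j:=\theta_j^K\le N^{-10}$. Put

$$U_{k,i}:=\big[a_k(\theta_i),\ a_k(\theta_i)+2d_k(\theta_i)\big].$$

The pulse $\psi_k(x,\theta_i)$ vanishes unless $|x_k|\in U_{k,i}$.

*Step 1: supports and gates.* If $\theta'\ge0$ and $|\theta'-\theta_j|\ge N^{-4}$, then for every integer $p\ge1$,

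$$|\theta'^{\,p}-\theta_j^p|\ge\theta_j^{p-1}|\theta'-\theta_j|\ge N^{-4}\theta_j^p.\tag{4.4}$$

Let $j$ be small. Since $2\tau_j<N^{-4}$, the interval $U_{k,j}$ lies strictly to the left of $U_{k,i}$ whenever $\theta_i>\theta_j$.

We have $|x^N_1(t)|=|\bar\zeta|t$. Let $W_j$ be the time interval on which this quantity lies in $U_{1,j}=[\tau_j,\tau_j+2\tau_j^2]$. The *windows* $W_j$ of the small indices are disjoint and contained in $(0,1)$. Let $t^*$ be the end of the last one.

On $W_j$, inequality (4.4) shows that for $c=2,3$ the difference $|x_1^N|-(c\theta_i)^K$ has the sign of $\theta_j-c\theta_i$. Its absolute value is at least $N^{-4}\tau_j-2\tau_j^2\ge\tau_j^2$. Therefore, on $W_j$,

$$\Gamma(x^N,\theta_i)\ge\tau_j^2\ge e_k(\theta_i)\ \ \text{if }i\in I_j,\qquad\Gamma(x^N,\theta_i)<0\ \ \text{if }i\notin I_j.\tag{4.5}$$

So for $k\ge2$ the pulses with $i\notin I_j$ vanish on $W_j$. Those with $i\in I_j$ are unaffected by the gate and have disjoint supports.

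When working in $W_j$, write $\bar a_k,\bar d_k,\bar e_k$ for the values at $\theta_j$, and put $\bar e_0:=1$. For $i\in I_j\cup\{j\}$ we have $\theta_j/3<\theta_i\le\theta_j$. Hence, once $N$ is large in terms of $n$ and $K$,

$$\frac{a_k(\theta_i)}{\bar a_k},\ \frac{d_k(\theta_i)}{\bar d_k},\ \frac{e_k(\theta_i)}{\bar e_k}\in\Big[\frac2N,1\Big],\qquad U_{k,i}\subseteq\Big[\frac{2\bar a_k}N,\ 3\bar a_k\Big].\tag{4.6}$$

*Step 2: the system without $\psi_n$.* Let $z$ solve the SAA with the term $\psi_n$ deleted from (4.2). This system is triangular, and $z_k=x^N_k$ for $k<n$.

A *pass of level $k$* in $W_j$ is a compact time interval on which $|z_k|$ traverses one interval $U_{k,i}$ from end to end at constant velocity. Here $i=j$ if $k=1$, and $i\in I_j$ if $k\ge2$. We prove the following by induction on $k=1,\dots,n$.

> Each window $W_j$ contains $(2|I_j|)^{k-1}$ disjoint passes of level $k$, with speeds in $[N^{-6}\bar e_{k-1},\bar e_{k-1}]$. At times in $[0,t^*]$ outside these passes, all pulses $\psi_k(z,\theta_i)$ vanish.

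For $k=1$ the passes are the windows themselves, and the statement follows from Step 1.

Assume it for some $k<n$. Consider a pass through $U_{k,i}$ with speed $v$, and abbreviate $d=d_k(\theta_i)$ and $e=e_k(\theta_i)$. On this pass, $\dot z_{k+1}=\zeta_i\psi_k(z,\theta_i)/N$. As a function of time, this consists of two congruent trapezoids of opposite signs. Each has base $d/v$, ramps of duration $e/v$, and height

$$v':=|\zeta_i|e/N\in[N^{-6}\bar e_k,\ \bar e_k].$$

The net change of $z_{k+1}$ over each pass is zero, and $\dot z_{k+1}=0$ between passes. So $z_{k+1}$ vanishes on $[0,t^*]$ outside the passes of level $k$.

During a pass, $|z_{k+1}|$ increases and then decreases to zero. On the two plateaus of the trapezoids, which we call *flanks*, it moves at the constant speed $v'$ between the values

$$\frac{v'e}{2v}\le N^6\frac{\bar e_k^2}{\bar e_{k-1}}=N^6\tau_j\bar a_{k+1}\le N^{-4}\bar a_{k+1}\tag{4.7}$$

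and

$$\frac{v'(d-3e/2)}{v}\ge\frac{v'd}{2v}\ge N^{-7}\frac{\bar e_k\bar d_k}{\bar e_{k-1}}=N^{-7}\tau_j^{-1}\bar a_{k+1}\ge N^3\bar a_{k+1}.\tag{4.8}$$

The two equalities follow from (4.1). By (4.6), this range contains every $U_{k+1,i'}$ with $i'\in I_j$ in its interior. Each flank therefore contains $|I_j|$ passes of level $k+1$, all with speed $v'$, and $|z_{k+1}|$ meets these intervals at no other time in $W_j$. Outside the windows, all pulses of level $k+1$ vanish because $z_{k+1}=0$. Together with (4.5), this completes the induction.

*Step 3: restoring $\psi_n$.* Up to the end of $W_j$, the gate of an index $i$ can be positive only if $\theta_i<\theta_j$. Since $|\psi_n(\cdot,\theta_i)|\le e_n(\theta_i)$, we obtain

$$|x_n^N-z_n|\le\bar e_n\le N^{-30}\bar a_n\quad\text{on }W_j.$$

Take a flank of a pass of level $n-1$ in $W_j$, and take $i\in I_j$. By (4.6)–(4.8), there is an interior time $t_0$ of the flank at which $|x^N_n(t_0)|=a_n(\theta_i)$. Near $t_0$,

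$$\dot x^N_n=\pm v'+\frac{\zeta_i}N\big(|x^N_n|-a_n(\theta_i)\big)_+,$$

where $\pm v'$ is a nonzero constant. The crossing at $t_0$ is thus transversal. As $\zeta_i\ne0$, the two one-sided derivatives of $\dot x_n^N$ at $t_0$ differ.

There are $2(2|I_j|)^{n-2}$ such flanks in $W_j$. Distinct choices of the flank and of $i$ give distinct times, which proves the lemma. ∎

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon<1$. The DSLCP of Example 4.1 has the solution $x\equiv0$, along which no scenario switches. Its SAA satisfies the following.*

*(i) If $\xi^1,\xi^2,\dots$ are independent copies of $\xi$, then with probability one $S_N\ge N^{n-\varepsilon}$ for all sufficiently large $N$.*

*(ii) For every sufficiently large $N$, some sample has $S_N\ge N^n/3$.*

*Both bounds also hold for the number of times at which $x^N$ is not twice differentiable.*

*Proof.* Since $X=\mathbb R^n$, some scenario switches at every time where $x^N$ is not twice differentiable. It suffices to count these times. Put

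$$\Theta_1:=[0.9N^{-\lambda},\ N^{-\lambda}],\qquad\Theta_2:=[0.35N^{-\lambda},\ 0.4N^{-\lambda}].$$

If $\theta_j\in\Theta_1$ and $\theta_i\in\Theta_2$, then $j$ is small and $i\in I_j$.

(i) The three groups of conditions in (4.3) fail with probabilities at most $N^{-3}$, $N^{-3}$ and $6N^{-2}$. By the Chernoff bound, each of $\Theta_1$ and $\Theta_2$ contains at least $N^{1-\lambda}/40$ of the $\theta_i$, except on events whose probabilities are summable in $N$. The Borel–Cantelli lemma and Lemma 4.1 give, almost surely for large $N$, at least $(N^{1-\lambda}/40)^n\ge N^{n-\varepsilon}$ times.

(ii) Take all $\zeta_i=1$. Space $\lfloor N/2\rfloor$ of the $\theta_i$ evenly over $\Theta_1$ and the others evenly over $\Theta_2$. This sample is separated for large $N$. Lemma 4.1 gives at least $\lfloor N/2\rfloor N^{n-1}\ge N^n/3$ times. ∎

**Remark 4.1.** Each pulse is affine on the cells of an arrangement of an absolutely bounded number of hyperplanes. Thus $f^N$ is affine on the cells of an arrangement of $O(nN)$ hyperplanes, and it has a Lipschitz constant at most $4\sqrt n$. By Theorem 4.1(ii), for $n\ge2$ and large $H$ there are systems as in Corollary 2.1(ii), with $LT\le4\sqrt n$, that have at least $(cH/n)^n$ switching times. Here $c>0$ is an absolute constant. In this regime the bound of that corollary is sharp up to a factor $n^{O(n)}$.

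## 5. Linear Growth and Convergence of the Switching Count

Example 4.1 uses exact relations between the initial state and the entries of $q(\xi)$. We show that randomizing either one restores linear growth. In this section **A.1** holds, $\xi^1,\xi^2,\dots$ are independent copies of $\xi$, and $x$ is the solution of (1.1)–(1.3).

**Assumption 5.1.** One of the following holds.

**Case (i)** The initial state $x_0$ is random and independent of the sample. It has a bounded density with bounded support.

**Case (ii)** The initial state is fixed. For each $j$, the conditional distribution of $q_j(\xi)$, given $B(\xi),M(\xi),Q(\xi)$ and the other entries of $q(\xi)$, has a density bounded by a constant $\rho$.

Case (ii) holds, for example, after adding arbitrarily small independent uniform noise to every entry of $q$.

In both cases the fields $f$ and $f^N$ have a common Lipschitz constant $L>0$ and are uniformly bounded at the origin. All trajectories therefore stay in a fixed ball and have speed at most a constant $v>0$. The strong law of large numbers on a countable dense set, together with the common Lipschitz constant, shows that almost surely $f^N\to f$ locally uniformly. Grönwall's inequality then gives

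$$x^N\to x\quad\text{in }C^1[0,T]\quad\text{almost surely}.\tag{5.1}$$

We use the area formula [8, Section 3.3]: for a Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ and a measurable set $D$,

$$\int_{\mathbb R^d}\#\big(D\cap\Psi^{-1}(u)\big)\,du=\int_D|\det\nabla\Psi|.\tag{5.2}$$

Hanin and Rolnick [10] used a related averaging over random biases to count the linear regions of a network. In the SAA, the trajectory itself also depends on the random constant. The counting functions below are measurable for the completed probability space, because their superlevel sets are projections of Borel sets.

**Lemma 5.1.** *Assume Case (ii). Let $\chi(z,\xi)=q_j(\xi)+\tilde\chi(z,\xi)$, where $\tilde\chi$ is measurable, is $\kappa$-Lipschitz in $z$, and depends on $\xi$ only through the data other than $q_j$. There is $N_0$ such that the following holds for all $N\ge N_0$ and $\delta\ge0$. With $u(t):=\chi(x^N(t),\xi^1)$, the expected number of $t\in[0,T]$ satisfying*

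$$u(t)=0,\qquad\limsup_{t'\to t}\frac{|u(t')|}{|t'-t|}\le\delta$$

*is at most $2\rho\delta T$. The same holds with $x$ in place of $x^N$.*

*Proof.* Condition on all sampled data except $p:=q_j(\xi^1)$. For each real $p$, let $z(t;p)$ be the SAA solution with this value of the entry. Replacing $p$ by $p'$ changes $f^N$ by at most $C|p-p'|/N$, uniformly in the state. By Grönwall's inequality,

$$g(t,p):=\tilde\chi(z(t;p),\xi^1)$$

is $\frac12$-Lipschitz in $p$ for $N\ge N_0$. It is also Lipschitz in $t$, uniformly for bounded $p$.

For each $t$, the equation $p+g(t,p)=0$ thus has a unique root $\beta(t)$. It satisfies $|\beta(t)|\le2|g(t,0)|$ and

$$|\beta(t')-\beta(t)|\le2\,\big|g(t',\beta(t))-g(t,\beta(t))\big|.$$

So $\beta$ is Lipschitz. Let $D$ be the set of times $t$ at which the slope condition of the lemma holds for $p=\beta(t)$. Then $|\dot\beta|\le2\delta$ almost everywhere on $D$. The count in question is $\#(D\cap\beta^{-1}(p))$, and by (5.2) its integral over $p$ is at most $2\delta T$. Multiplying by $\rho$ gives the bound. For $x$ the proof is the same, with $z$ independent of $p$. ∎

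For a $C^1$ curve $z$, let $Z_\delta(z,\xi)$ be the number of pairs $(t,V)$ such that $V$ is a switching hyperplane of $\xi$, $z(t)\in V$, and the component of $\dot z(t)$ normal to $V$ has norm at most $\delta$. Call $(z,\xi)$ *regular* if $z$ meets the switching hyperplanes of $\xi$ only at times in $(0,T)$, always transversally, and never meets two distinct ones at once.

**Lemma 5.2.** *In either case of Assumption 5.1 there is a constant $C$ such that, for all large $N$ and all $\delta\ge0$,*

$$\mathbb E[Z_\delta(x^N,\xi^1)]\le C\delta,\qquad\mathbb E[Z_\delta(x,\xi^1)]\le C\delta.\tag{5.3}$$

*Moreover, $(x,\xi^1)$ is almost surely regular.*

*Proof.* **Case (i).** Condition on the sample. Let $g$ be $f$ or $f^N$, and let $\Phi_t$ be its flow. Let $V$ be a switching hyperplane of $\xi^1$ with unit normal $e$. Define $\Psi(t,u):=\Phi_{-t}(u)$ for $t\in[0,T]$ and for $u$ in the intersection of $V$ with the ball containing all trajectories. This map is Lipschitz. Its preimages of $x_0$ correspond to the times at which the trajectory from $x_0$ meets $V$.

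Write $g(u)=g'+(e^\top g(u))e$ with $g'$ parallel to $V$. As $h\to0$,

$$\Psi(t+h,u+hg')=\Phi_{-t}\big(u-h(e^\top g(u))e+o(h)\big).$$

The map $\Phi_{-t}$ has Lipschitz constant $\exp(LT)$. At a point of differentiability, the derivative of $\Psi$ in the direction $(1,g')$ therefore has norm at most $\exp(LT)|e^\top g(u)|$. Its derivatives along an orthonormal basis of the directions of $V$ have norms at most $\exp(LT)$. These $n$ directions span unit volume, so Hadamard's inequality gives

$$|\det\nabla\Psi(t,u)|\le\exp(nLT)\,|e^\top g(u)|.$$

Apply (5.2) on the set where $|e^\top g(u)|\le\delta$, use the bounded density of $x_0$, and sum over the at most $\mu$ hyperplanes. This proves (5.3).

Taking $\delta=0$ gives transversality almost surely. Consider the initial states whose trajectory meets a hyperplane at time $0$ or $T$, or meets the intersection of two distinct hyperplanes. They lie in finitely many Lipschitz images of sets of dimension at most $n-1$, and so form a null set.

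**Case (ii).** In (3.1), some entry $j$ of $\omega_\nu$ equals $\pm1$, and the first such $j$ is a function of $M(\xi^1)$. On the event that $j$ is this index, $\pm\varphi_\nu$ has the form required in Lemma 5.1; off the event, set $\tilde\chi=0$. The gradients of the $\varphi_\nu$ are uniformly bounded. Summing over $j$ and $\nu$ gives (5.3), and $\delta=0$ again gives transversality.

Successive conditioning shows that, given $M(\xi^1)$ and $Q(\xi^1)$, the vector $q(\xi^1)$ has a density bounded by $\rho^m$. The curve $x$ is deterministic, so almost surely it meets no switching hyperplane at time $0$ or $T$. Two distinct hyperplanes come from linearly independent vectors $\omega_\nu$ and $\omega_{\nu'}$. Meeting both at once forces $(\omega_\nu^\top q,\omega_{\nu'}^\top q)$ to lie on the planar $C^1$ curve

$$t\mapsto-\big(\omega_\nu^\top Qx(t),\ \omega_{\nu'}^\top Qx(t)\big).$$

This event has probability zero. ∎

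**Theorem 5.1.** *Assume **A.0**, **A.1** and either case of Assumption 5.1. Then $\bar s(x_0):=\mathbb E[s(x,\xi^1)\mid x_0]$ has finite mean, and*

$$\lim_{N\to\infty}\mathbb E\,\Big|\frac{S_N}N-\bar s(x_0)\Big|=0.\tag{5.4}$$

*In Case (ii), for all large $N$,*

$$\mathbb E[S_N]\le2\rho\kappa vT\,mN,\qquad\kappa:=\sup_{\xi\in\Xi}\|Q(\xi)\|_\infty\Big(1+\frac{\|M(\xi)\|_\infty}{\eta}\Big).\tag{5.5}$$

*Proof.* Suppose that $(x,\xi^1)$ is regular. Then $x$ has finitely many crossings, and only one switching hyperplane is present near each crossing point. Locally, the mode is constant on that hyperplane and on each of its two sides. A curve that is $C^1$-close to $x$ crosses exactly once near each crossing time, and nowhere else. By (5.1) and Lemma 5.2, almost surely

$$s(x^N,\xi^1)=s(x,\xi^1)\quad\text{for all large }N.\tag{5.6}$$

Let $z$ be $x$ or $x^N$. Its velocity is $Lv$-Lipschitz. By Rolle's theorem, two times at which $z$ meets the same hyperplane with normal speed greater than $\delta$ are at least $\delta/(Lv)$ apart. Hence, for every $\delta>0$,

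$$s(z,\xi^1)\le\mu\Big(1+\frac{LvT}\delta\Big)+Z_\delta(z,\xi^1).$$

By (5.3), $s(x,\xi^1)$ is integrable, and the variables $s(x^N,\xi^1)$ with $N$ large are uniformly integrable. So the convergence in (5.6) also holds in mean. By exchangeability,

$$\mathbb E\Big|\frac{S_N}N-\frac1N\sum_{i=1}^Ns(x,\xi^i)\Big|\le\mathbb E\big|s(x^N,\xi^1)-s(x,\xi^1)\big|\to0.$$

The law of large numbers in $L^1$, applied conditionally on $x_0$, and dominated convergence now give (5.4).

For (5.5), fix $j$. Let $y^{(j)}(z,\xi)$ have $j$th entry zero and solve the LCP obtained from (1.3) at the state $z$ by deleting the $j$th complementarity pair. Put

$$\chi_j(z,\xi):=\big(M(\xi)y^{(j)}(z,\xi)+Q(\xi)z+q(\xi)\big)_j.$$

Principal submatrices inherit the inequality in **A.1**. Thus $\chi_j-q_j$ is $\kappa$-Lipschitz in $z$, and it does not involve $q_j$.

If $\chi_j\ge0$, then $y^{(j)}$ solves the full LCP, so $y_j=0$ and $w_j=\chi_j$. Conversely, $y_j=0$ implies $y=y^{(j)}$ by uniqueness, and hence $\chi_j\ge0$. It follows that $\sigma_j=-\operatorname{sign}\chi_j$.

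Every switching time of $\xi^1$ is therefore a zero of one of the $m$ functions $\chi_j(x^N(\cdot),\xi^1)$. Each of these is $\kappa v$-Lipschitz. Lemma 5.1 with $\delta=\kappa v$ gives (5.5). ∎

### 5.1. A Second-order Time-stepping Scheme

The backward Euler scheme in [4, Theorem 4.1] has error $O(h)$. Control of $S_N/N$ gives a higher order uniformly in the sample size. Let $h$ divide $T$, assume $hL\le1$, and consider the trapezoidal scheme

$$x_j=x_{j-1}+\frac h2\big(f^N(x_{j-1})+f^N(x_j)\big),\qquad j=1,\dots,T/h.\tag{5.7}$$

Each step has a unique solution by the contraction principle.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, with $X=\mathbb R^n$, there is a constant $C$ independent of $h$ and $N$ such that*

$$\mathbb E\Big[\max_j\|x_j-x^N(jh)\|\Big]\le Ch^2.$$

*Proof.* Away from the finitely many switching times,

$$\ddot x^N=-\gamma\Big(A+\frac1N\sum_{i=1}^NB(\xi^i)J_i(t)\Big)\dot x^N.$$

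Here $J_i(t)$ is the Jacobian of the affine formula for $y(\cdot,\xi^i)$ associated with the current set of positive entries of $y$. It is bounded by **A.1**, and it is piecewise constant with at most $s(x^N,\xi^i)$ jumps. Since $\dot x^N$ is bounded and Lipschitz, the total variation $\mathcal V$ of $\ddot x^N$ is at most $C(1+S_N/N)$.

On a step with midpoint $\bar t$, the defect of $x^N$ in (5.7) equals $-\int(t-\bar t)\ddot x^N(t)\,dt$. Its norm is at most $h^2/4$ times the variation of $\ddot x^N$ on that step. The discrete Grönwall inequality gives

$$\max_j\|x_j-x^N(jh)\|\le\tfrac12\exp(2LT)\,\mathcal Vh^2.$$

Finally, $\mathbb E[S_N/N]$ is bounded, by Theorem 5.1 for large $N$ and by Theorem 3.1 for the remaining $N$. ∎

## 6. Conclusion

For DSLCPs satisfying **A.0** and **A.1** with $n\ge2$, the worst-case number of switchings of the SAA has exact order $N^n$. Independent sampling from a fixed uniform distribution can come arbitrarily close to this exponent even when the true solution is constant. Uniform convergence of the state therefore does not imply convergence of the switching count. Under either density condition of Assumption 5.1, the second-stage count grows at most linearly in mean and has the correct limit per scenario. The upper bound rests on Theorem 2.1, which applies to every continuous piecewise affine system. We have not treated nonlinear data or second stages without the P-property, and the optimal dependence of $R(k)$ on $n$ remains open.
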